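# LIMITS OF ROBUST ESTIMATION OF THE DISTANCE BETWEEN COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix methods estimate the distance between two $p\times p$ covariance matrices from sample sizes $n_1,n_2$ proportional to $p$. We determine how much of their accuracy survives when an adversary replaces at most a known fraction $\varepsilon$ of each sample. The clean data are centered Gaussian, and $p/n_a\to c_a\in(0,1)$.

Let $\varepsilon$ stay below $\varepsilon_*=(1-\max(c_1,c_2))/2$ by a fixed margin. When the eigenvalues of $C_1^{-1}C_2$ range over a fixed interval $[e^{-\ell},e^{\ell}]$, the minimax error on the squared Fisher distance is of exact order $1/p+\varepsilon/\sqrt p$. Over all pairs of covariance matrices, the minimax error on the distance itself is of the order of the square root of this quantity, and it becomes infinite above $\varepsilon_*$. Estimators that use only the two sample covariance matrices have error at least of order $1/p+\varepsilon$ on the squared distance, already for a large enough constant $\ell$. Our optimal estimator takes exponential time. For $\ell\le p$, a polynomial-time one keeps the uncontaminated rate, in probability, with order $\sqrt p/\log^{3/2}p$ outliers.

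*Index Terms*: Covariance distance, Fisher information metric, minimax lower bounds, robust estimation.

## 1. INTRODUCTION

Radar images and brain recordings are often classified by comparing covariance matrices, with hardly more snapshots than dimensions. Tiomoko, Couillet, Moisan and Zozor [1, 2] showed that the distance between sample covariance matrices is then badly biased. They built a consistent estimator from the eigenvalues of $\hat C_1^{-1}\hat C_2$ and reported an accuracy of order $1/\sqrt{pn}$. Later work studied the fluctuations of sample distances [3] and applied the correction to Fréchet means [4]. For clean data with $n\asymp p$, the order $1/p$ cannot be improved, by the testing lower bound of [5].

The experiments of [1] include a data retrieval failure, and its conclusion leaves robustness on real data open. In that experiment the estimator is told how many snapshots were lost. Available results say little when faulty snapshots are not flagged. Robust covariance estimators have operator norm error of order $\sqrt{p/n}+\varepsilon$ [6, 7], which does not vanish here. Robust estimation in Frobenius norm [8], and even robust testing at constant Frobenius distance [9], take order $p^2$ samples.

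This article settles the question, up to constants, for Gaussian data under adversarial contamination. The fast rate of [1] can withstand order $\sqrt p$ arbitrary outliers and no more. Consistency, uniformly over all covariance matrices, can withstand a constant fraction of outliers, up to an explicit threshold. No modification of the contour integral of [1] achieves either property, because forming the sample covariance matrices already discards the necessary information.

The lower bounds come from couplings that let the adversary imitate a random covariance matrix. To match them, we write the Fisher distance as an integral of log-determinant differences and estimate each difference on all subsamples of a fixed size. A reflection of the data reverses the signs of all these errors at once. A symmetric average of max–min statistics therefore has no bias on clean data, and each outlier moves it very little.

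The closest earlier result concerns testing a Gaussian mean with known covariance, where the effect of adversarial contamination is known up to logarithmic factors [10, 11]. Formally substituting $p^2$ for the dimension there suggests our rate, but the statistic used there is a quadratic form. Our threshold agrees with Davies' bound on the breakdown point of affine equivariant scatter estimators [12]. Taking extrema over subsamples and averaging over the deletion depth are ideas from differential privacy [13, 14], and filtering comes from [8]. The reflection is what lets us use the first two ideas without a logarithmic loss.

Section 2 gives the model. Section 3 states the main results and proves the lower bounds. Section 4 constructs the optimal estimator, and Section 5 the polynomial-time one.

## 2. MODEL AND ASSUMPTIONS

For $a\in\{1,2\}$, let $X_a\in\mathbb R^{p\times n_a}$ have independent $\mathcal N(0,C_a)$ columns, with $C_a$ positive definite and $X_1,X_2$ independent. We observe matrices $Y_a$ that differ from $X_a$ in at most $\varepsilon n_a$ columns. The positions and values of these columns may depend on $X_1,X_2,C_1,C_2$ and on further randomness. The number $\varepsilon\in[0,1]$ is known and may vary with $p$.

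**Assumption 1** (Growth rates). *As $p\to\infty$, $p/n_a\to c_a\in(0,1)$.*

With $\lambda_i$ the eigenvalues of $C_1^{-1}C_2$, the Fisher and Bhattacharyya distances are given by
$$D_F^2=\frac1p\sum_{i=1}^p\log^2\lambda_i,\qquad D_B=\frac1{2p}\sum_{i=1}^p\log\cosh\Big(\frac{\log\lambda_i}{2}\Big).$$
For $0<\ell\le\infty$, let $\mathcal C(\ell)$ be the set of pairs with $\max_i|\log\lambda_i|\le\ell$. Thus $\mathcal C(\infty)$ contains all pairs. The minimax risk of a functional $F$ is
$$R(F,\ell)=\inf_{\hat F}\ \sup\ \mathbb E\,\big|\hat F(Y_1,Y_2)-F(C_1,C_2)\big|,$$
where the supremum runs over $\mathcal C(\ell)$ and over all contaminations. The problem is symmetric in the two samples, so we take $n=n_2\le n_1$. Set
$$\eta=\frac1p+\frac{\varepsilon}{\sqrt p},\qquad \varepsilon_*=\frac{1-\max(c_1,c_2)}2 .$$
The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for large $p$, with constants depending only on $c_1$, $c_2$ and $\limsup\varepsilon$.

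We use four classical facts.

* **(F1)** If $P_0$ is a product measure on $(\mathbb R^p)^n$, any law $P_1$ can be coupled with $P_0$ so that the expected number of differing columns is at most $\sqrt{n\,\mathrm{KL}(P_1\|P_0)/2}$ (Marton [15], see [16, Ch. 8]).
* **(F2)** The singular values of a standard Gaussian $p\times N$ matrix, $N\ge p$, lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [17].
* **(F3)** If $W$ is Wishart $\mathcal W_p(N,I)$, with $p\to\infty$ and $N/p\to\infty$, the eigenvalue distribution of $\sqrt{N/p}\,(W/N-I)$ tends in probability to the semicircle law of variance one [18].
* **(F4)** If $Z$ has independent coordinates and $Z^{(i)}$ is obtained by resampling the $i$-th, then $\operatorname{Var}\Phi(Z)\le\frac12\sum_i\mathbb E(\Phi(Z)-\Phi(Z^{(i)}))^2$ (Efron–Stein, see [16, Ch. 3]).

## 3. MAIN RESULTS

**Theorem 1.** *Let Assumption 1 hold in the model of Section 2.*

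*(i) If $\limsup\varepsilon<\varepsilon_*$, then*
$$R(D_F,\infty)\asymp\sqrt\eta,\qquad R(D_B,\infty)\asymp\eta,$$
*and, uniformly in $0<\ell<\infty$,*
$$R(D_F^2,\ell)\asymp\min\{\ell^2,\ (1+\ell)\,\eta\}.$$

*(ii) If $\liminf\varepsilon>\varepsilon_*$, then $R(D_F,\infty)=R(D_B,\infty)=\infty$ for all large $p$.*

**Theorem 2.** *Under the conditions of Theorem 1(i), there is a constant $\ell_0$ such that every estimator $T$ depending only on $(Y_1Y_1^{\mathsf T},Y_2Y_2^{\mathsf T})$ satisfies*
$$\sup\ \mathbb E\,|T-D_F^2|\gtrsim\frac1p+\varepsilon,$$
*where the supremum runs over $\mathcal C(\ell_0)$ and over all contaminations.*

Theorem 2 covers the estimators of [1, 2] and all their variants obtained by clipping or shrinking eigenvalues. The term $\varepsilon$ is forced by a simple attack: some snapshots are silently set to zero. The sample covariance matrices are sufficient statistics for clean data, yet under contamination they can cost a factor $\sqrt p$, as Table 1 shows.

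| Number of outliers | $O(1)$ | $\asymp\sqrt p$ | $\asymp p$, below the threshold |
|---|---|---|---|
| Best estimator (exact order) | $1/p$ | $1/p$ | $1/\sqrt p$ |
| Sample covariances only (lower bound) | $1/p$ | $1/\sqrt p$ | $1$ |

**Table 1.** Worst-case error on $D_F^2$ over $\mathcal C(\ell_0)$.

The lower bound $\eta$ arises already from distinguishing $C_1=C_2$ from nearby alternatives. It therefore applies to the very similar covariance matrices used in the clustering experiments of [1].

We now prove the lower bounds. Throughout, $C_1=I$ and $Y_1=X_1$. An *instance* is a random triple $(C_2,X_2,Y_2)$ that follows the model conditionally on $C_2$.

**Lemma 1.** *Let two instances be defined on one probability space. Suppose that, with probability at least $1/2$, they give the estimator the same input, both lie in $\mathcal C(\ell)$, and their values of $F$ differ by at least $\delta$. Then the worst-case risk over $\mathcal C(\ell)$ is at least $\delta/4$.*

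*Proof.* On this event the two errors add up to at least $\delta$. The expectation of each error, restricted to the event, is at most the worst-case risk. □

**Lemma 2.** *Let $P_0$ be the law of $X_2$ for a fixed $C_2$, and $P_1$ its law for a random $C_2$. If*
$$\mathrm{KL}(P_1\|P_0)\le(1+\varepsilon^2n)/16,$$
*there are corresponding instances whose observations agree with probability at least $3/4$.*

*Proof.* If $\varepsilon^2n\le1$, Pinsker's inequality bounds the total variation distance by $1/4$, and no contamination is needed. Otherwise, (F1) gives a coupling with at most $\varepsilon n/4$ differing columns on average. With probability at least $3/4$ there are at most $\varepsilon n$ of them. In that case the adversary replaces the $P_0$ sample by the $P_1$ sample. The $P_1$ sample is left clean. □

*Proof of the lower bounds in Theorem 1(i).* Let $\alpha\le1/25$ be a small constant, and put $\delta=\alpha\min(\ell^2,\eta)$ and $N=\lceil p/\delta\rceil$. Under $P_0$, take $C_2=I$. Under $P_1$, take $C_2^{-1}\sim\mathcal W_p(N,I/N)$. Since $N/p\to\infty$, (F2) and (F3) show that, with probability tending to one,
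$$\max_i|\log\lambda_i|\le5\sqrt{p/N}\le\ell,\qquad D_F^2\ge\frac p{2N}\ge\frac\delta3. \tag{1}$$

We bound the divergence one column at a time. Let $x_1,\dots,x_n$ be the columns of $X_2$, and $\Psi_i=NI+\sum_{j\le i}x_jx_j^{\mathsf T}$. Given $x_1,\dots,x_i$, the matrix $C_2^{-1}$ has law $\mathcal W_p(N+i,\Psi_i^{-1})$. Hence $x_{i+1}$ has conditional density proportional to $(1+x^{\mathsf T}\Psi_i^{-1}x)^{-(N+i+1)/2}$. This is the mixture of the laws $\mathcal N(0,V_i)$, where
$$V_i=\Psi_i/\chi^2_{N+i-p+1}$$
and the chi-square variable is independent of $\Psi_i$. We have
$$\mathbb EV_i=\mathbb E\,x_{i+1}x_{i+1}^{\mathsf T}=\mathbb EC_2=\frac N{N-p-1}I.$$
Also $(N+i)\,\mathbb E\Psi_i^{-1}=\mathbb EC_2^{-1}=I$, so that $\mathbb EV_i^{-1}=\big(1-\frac{p-1}{N+i}\big)I$.

The divergence of $\mathcal N(0,V)$ from $\mathcal N(0,I)$ is at most $\frac12\operatorname{tr}(V+V^{-1}-2I)$. The chain rule and convexity therefore give
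$$\mathrm{KL}(P_1\|P_0)\le\frac p2\sum_{i=0}^{n-1}\Big(\frac{p+1}{N-p-1}-\frac{p-1}{N+i}\Big)\lesssim\frac{p^2}N+\frac{p^4}{N^2}.$$
Since $p^2/N\le\alpha p\eta$ and $p\eta\ge1$, the last expression is at most $2\alpha(p\eta)^2\le4\alpha(1+\varepsilon^2n)$. For $\alpha$ small enough, Lemmas 1 and 2 with (1) yield
$$R(D_F^2,\ell)\gtrsim\min(\ell^2,\eta).$$
With $\ell=1$, the same instances give $R(D_F,\infty)\gtrsim\sqrt\eta$. They also give $R(D_B,\infty)\gtrsim\eta$, because $D_B\asymp D_F^2$ on $\mathcal C(1)$.

For $\ell\ge1$, compare $C_2=e^\ell I$ with $C_2=e^{\ell-t}I$, where $t=\alpha\eta$. The divergence is
$$\frac{np}2(e^{-t}-1+t)\le\frac{npt^2}4\lesssim\alpha^2(1+\varepsilon^2n).$$
The values of $D_F^2$ differ by at least $\ell t$. Hence $R(D_F^2,\ell)\gtrsim\ell\eta$. □

*Proof of Theorem 1(ii).* For large $p$ we have $2\lfloor\varepsilon n\rfloor\ge n-p+1$. Fix such a $p$. Take $C_2=I-(1-\tau)uu^{\mathsf T}$, with $u$ uniform on the sphere and $0<\tau<1$.

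The law of the first $p-1$ columns of $X_2$ is invariant under orthogonal maps of $\mathbb R^p$. Their conditional law given their Gram matrix thus does not depend on $\tau$. This Gram matrix is distributed as $W+\tau gg^{\mathsf T}$, where $W\sim\mathcal W_{p-1}(p-1,I)$ and $g$ is an independent standard Gaussian vector. The matrix $W$ has a density, and translations are continuous in $L^1$. The law of the Gram matrix therefore converges in total variation as $\tau\to0$.

For small $\tau$, we can thus couple the samples for the parameters $\tau$ and $\tau^2$ so that their first $p-1$ columns agree with probability at least $1/2$. On this event, split the remaining columns into two groups of size at most $\lfloor\varepsilon n\rfloor$. Form $Y_2$ by taking one group from each sample. This is an admissible contamination of both samples.

The two values of $D_F$ differ by $|\log\tau|/\sqrt p$. Those of $D_B$ differ by $(1+o(1))|\log\tau|/(4p)$ as $\tau\to0$. Apply Lemma 1 and let $\tau\to0$. □

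*Proof of Theorem 2.* We take $\ell_0\ge1$, so the term $1/p$ follows from the bound already proved. Suppose then that $k=\lfloor\varepsilon n\rfloor\ge1$. We use the classical Wishart–beta factorization (see [19]).

Let $G=[G',G'']$ be a standard Gaussian $p\times n$ matrix, where $G''$ has $k$ columns. Put
$$W=GG^{\mathsf T},\qquad W'=G'G'^{\mathsf T},\qquad B=W^{-1/2}W'W^{-1/2}.$$
The frame $W^{-1/2}G$ is uniformly distributed and independent of $W$. So $B$ is independent of $W$, and its law is invariant under orthogonal conjugation. The matrices $B^{1/2}WB^{1/2}$ and $W^{1/2}BW^{1/2}=W'$ have the same eigenvalues, and both have invariant laws. They consequently have the same law.

The first matrix is distributed as $Y_2Y_2^{\mathsf T}$ for a clean sample with $C_2=B$. The second is $Y_2Y_2^{\mathsf T}$ for $C_2=I$ with the last $k$ columns set to zero. These two instances can be coupled to give the estimator the same input.

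By (F2), with probability tending to one, the eigenvalues of $W/n$ and $W'/n$ lie in a fixed compact subset of $(0,\infty)$, and $\|G''\|_F^2\ge kp/2$. Then $e^{-\ell_0}I\preceq B\preceq I$ for a constant $\ell_0$. Moreover $I-B$ has rank at most $k$, and its trace is at least $\|G''\|_F^2/\|W\|\gtrsim k$. It follows that
$$pD_F(I,B)^2\ge\|I-B\|_F^2\ge\frac{(\operatorname{tr}(I-B))^2}k\gtrsim k .$$
Lemma 1 gives a risk $\gtrsim k/p\gtrsim\varepsilon$. □

## 4. AN OPTIMAL ESTIMATOR OF THE FISHER DISTANCE

In this section $\limsup\varepsilon<\varepsilon_*$. For $s>0$, define
$$\Delta_1(s)=\sum_i\log(1+s\lambda_i),\qquad \sigma_1(s)^2=\sum_i\arctan^2\sqrt{s\lambda_i}.$$
Define $\Delta_2,\sigma_2$ in the same way with $1/\lambda_i$ in place of $\lambda_i$. The upper bounds of Theorem 1 follow from the next result.

**Proposition 1.** *There are estimators $\hat\Delta_a(s)$ such that, for all $C_1,C_2$, all $s>0$ and all contaminations,*
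$$\mathbb E\,|\hat\Delta_a(s)-\Delta_a(s)|\lesssim\sqrt p\,\eta\,\sigma_a(s).$$

We treat $a=1$ and drop the subscript. The case $a=2$ follows by exchanging the samples. The starting point is that the sum of an $\mathcal N(0,C_1)$ vector and $\sqrt s$ times an independent $\mathcal N(0,C_2)$ vector has covariance $C_1+sC_2$. For $A_1,A_2\in\mathbb R^{p\times m}$, we therefore set
$$L(A_1,A_2)=\log\frac{\det\big((A_1+\sqrt sA_2)(A_1+\sqrt sA_2)^{\mathsf T}\big)}{\det(A_1A_1^{\mathsf T})},$$
with $L=0$ if either determinant vanishes.

**Lemma 3.** *Let $A_1,A_2$ be clean samples of size $m\ge p$. Put $d=m-p+1$ and $\xi=L(A_1,A_2)-\Delta(s)$.*

*(a) There is a linear map of $\mathbb R^p\times\mathbb R^p$, independent of $m$ and preserving $\mathcal N(0,C_1)\otimes\mathcal N(0,C_2)$, which almost surely changes $\xi$ into $-\xi$ when applied to each pair of columns.*

*(b) For every even $q$ with $2\le q\le d/2$, $\ \|\xi\|_{L^q}\le\sigma(s)\sqrt{8q/d}$.*

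*Proof.* The statistic $L$ is unchanged when both arguments are multiplied on the left by the same invertible matrix. We may thus take $A_1=G$ and $A_2=\operatorname{diag}(\sqrt{\lambda_i})H$, with $G,H$ independent standard Gaussian matrices. Let $\Theta=\operatorname{diag}(\arctan\sqrt{s\lambda_i})$ and
$$G_u=\cos(u\Theta)G+\sin(u\Theta)H,\qquad H_u=-\sin(u\Theta)G+\cos(u\Theta)H.$$
For each $u$, these are again independent standard Gaussian matrices. Write $W_u=G_uG_u^{\mathsf T}$. Since $A_1+\sqrt sA_2=(\cos\Theta)^{-1}G_1$ and $-2\log\det\cos\Theta=\Delta(s)$, we obtain
$$\xi=\log\det W_1-\log\det W_0 .$$
The reflection $(G,H)\mapsto(G_1,-H_1)$ acts column by column, preserves the law, and exchanges $G_0$ with $G_1$. This proves (a).

For (b) we use the Maurey–Pisier interpolation [20]. Wherever $W_u$ is invertible,
$$\frac d{du}\log\det W_u=2\operatorname{tr}(G_u^{\mathsf T}W_u^{-1}\Theta H_u).$$
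Given $G_u$, this is a centered Gaussian variable with variance $4\sum_i\Theta_{ii}^2(W_u^{-1})_{ii}$. Each $1/(W_u^{-1})_{ii}$ has law $\chi^2_d$, and
$$\mathbb E(\chi^2_d)^{-q/2}=\prod_{j=1}^{q/2}(d-2j)^{-1}\le(2/d)^{q/2}.$$
By Minkowski's inequality in $L^{q/2}$, the derivative has $L^q$ norm at most $2\sqrt q\,\sigma(s)\sqrt{2/d}$.

In particular, the derivative is almost surely integrable on $[0,1]$. The analytic function $u\mapsto\det W_u$ then has no zero there, since a zero would produce a non-integrable pole. Integrating over $u$ proves (b). □

*Proof of Proposition 1.* Set
$$r=\Big\lfloor\frac{(1-2\varepsilon)n-p}4\Big\rfloor\asymp p,\qquad m=p+r,\qquad k=\lfloor\varepsilon n_1\rfloor+\lfloor\varepsilon n_2\rfloor.$$
Write $X_{a,S}$ for the columns of $X_a$ indexed by $S$, in increasing order. All sets called $S,S_1,S_2$ have size $m$. Let
$$\Omega=\max_{S_1,S_2}\big|L(X_{1,S_1},X_{2,S_2})-\Delta(s)\big|.$$
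The maximum has at most $2^{n_1+n_2}$ terms. Lemma 3(b) with $q=2\lfloor r/4\rfloor\asymp p$ gives
$$\|\Omega\|_{L^2}\le\|\Omega\|_{L^q}\le2^{(n_1+n_2)/q}\cdot2\sigma(s)\lesssim\sigma(s). \tag{2}$$

*Case $k>r$.* Here $\varepsilon\gtrsim1$. Define
$$\hat\Delta(s)=\max_{|U_a|\le\varepsilon n_a}\ \min_{S_a\cap U_a=\emptyset}L(Y_{1,S_1},Y_{2,S_2}),$$
where the constraints apply to both $a=1,2$. Choosing for $U_a$ the corrupted indices shows that $\hat\Delta\ge\Delta-\Omega$. Conversely, for any $U_a$ we can choose $S_a$ avoiding both $U_a$ and the corrupted indices, because $(1-2\varepsilon)n_a\ge m$. Hence $\hat\Delta\le\Delta+\Omega$. The claim follows from (2), since $\sqrt p\,\eta\gtrsim1$.

*Case $k\le r$.* Pair the first $n$ columns of the two samples. For a list $Z$ of $n$ pairs, let $L_S(Z)$ be the value of $L$ on the pairs indexed by $S$. Since $n\ge m+3r$, we can define for $0\le j\le3r$
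$$Q_j(Z)=\max_{|U|\le j}\ \min_{S\cap U=\emptyset}L_S(Z),\qquad Q'_j(Z)=\min_{|U|\le j}\ \max_{S\cap U=\emptyset}L_S(Z).$$
The estimator is the value, on the observed pairs, of
$$\Phi=\frac1{2r}\sum_{j=r+1}^{2r}(Q_j+Q_j').$$

Let $Z$ be the clean list, and let $\tilde Z$ differ from it in at most $h\le r$ places. Adding these places to $U$ shows that, for $r<j\le2r$,
$$Q_{j-h}(Z)\le Q_j(\tilde Z)\le Q_{j+h}(Z).$$
All the $Q_j(Z)$ lie within $\Omega$ of $\Delta(s)$. Therefore
$$\sum_{j=r+1}^{2r}\big(Q_{j+h}(Z)-Q_j(Z)\big)=\sum_{i=1}^h\big(Q_{2r+i}(Z)-Q_{r+i}(Z)\big)\le2h\Omega .$$
The downward shift is bounded in the same way. The argument applies to $Q'_j$ after replacing $L$ by $-L$. We conclude that
$$|\Phi(\tilde Z)-\Phi(Z)|\le2h\Omega/r. \tag{3}$$

Now apply the map of Lemma 3(a) to every pair of $Z$. It preserves the law of $Z$ and reverses the sign of $L_S-\Delta$ for all $S$ simultaneously. It thus turns $Q_j-\Delta$ into $-(Q'_j-\Delta)$, and conversely. Hence $\mathbb E\Phi(Z)=\Delta(s)$.

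By (F4) and (3) with $h=1$, we have $\operatorname{Var}\Phi(Z)\le2n\,\mathbb E\Omega^2/r^2$. Using (3) again with $h=k$,
$$\mathbb E|\hat\Delta(s)-\Delta(s)|\le\frac{\sqrt{2n}+2k}r\,\|\Omega\|_{L^2}\lesssim\Big(\frac1{\sqrt p}+\varepsilon\Big)\sigma(s).\qquad\square$$

*Proof of the upper bounds in Theorem 1(i).* We have
$$D_B=\frac{\Delta_1(1)+\Delta_2(1)}{4p}-\frac{\log2}2,\qquad \sigma_a(1)\le\frac\pi2\sqrt p.$$
Proposition 1 thus gives $R(D_B,\infty)\lesssim\eta$.

For the Fisher distance we use the inversion formula for the dilogarithm, in the form
$$\log^2t=2\int_0^1\big(\log(1+st)+\log(1+s/t)\big)\frac{ds}s-\frac{\pi^2}3. \tag{4}$$
To check it, note that both sides vanish at $t=1$, and that applying $t\,\frac d{dt}$ to either side gives $2\log t$. Accordingly, define
$$T=\frac2p\int_0^1\big(\hat\Delta_1(s)+\hat\Delta_2(s)\big)\frac{ds}s-\frac{\pi^2}3 .$$
By Proposition 1 and Tonelli's theorem, the integral converges absolutely almost surely, and
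$$\mathbb E|T-D_F^2|\lesssim\eta\sum_{a=1}^2\int_0^\infty\frac{\sigma_a(e^{-v})}{\sqrt p}\,dv. \tag{5}$$

On $\mathcal C(\ell)$ we have
$$\sigma_a(e^{-v})/\sqrt p\le\min\{\pi/2,\ e^{(\ell-v)/2}\}, \tag{6}$$
so (5) is $\lesssim(1+\ell)\eta$. The constant estimator $0$ has error at most $\ell^2$. This proves the bound on $R(D_F^2,\ell)$.

For an arbitrary pair, let $\rho(v)$ be the fraction of indices with $|\log\lambda_i|>v/2$. Then
$$\sigma_a(e^{-v})/\sqrt p\le e^{-v/4}+\tfrac\pi2\sqrt{\rho(v)}.$$
Moreover $\rho(v)\le\min(1,4D_F^2/v^2)$, and $\rho(v)=0$ for $v\ge2\sqrt pD_F$. Thus (5) is $\lesssim\eta(1+D_F\log p)$.

The estimator $\hat D=\sqrt{\max(T,0)}$ satisfies
$$|\hat D-D_F|\le\min\big\{|T-D_F^2|^{1/2},\ |T-D_F^2|/D_F\big\}.$$
If $D_F\le1/\log p$, the first bound gives a risk $\lesssim\sqrt\eta$. Otherwise the second gives a risk $\lesssim\eta\log p\lesssim\sqrt\eta$, because $\eta\le2/\sqrt p$. □

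## 5. A POLYNOMIAL-TIME ESTIMATOR

The estimator of Section 4 inspects exponentially many subsamples. A simple filter replaces it on nearly the whole range of $\varepsilon$ where outliers cost nothing.

**Theorem 3.** *Let Assumption 1 hold, let $\ell\le p$ be known, and suppose $\varepsilon\le p^{-1/2}\log^{-3/2}p$. There is a randomized estimator $T$, using polynomially many operations on real numbers, such that*
$$|T-D_F^2|=O_{\mathbb P}\big((1+\ell)/p\big)$$
*uniformly over $\mathcal C(\ell)$ and over all contaminations.*

The filter acts on a single matrix $Y\in\mathbb R^{p\times n}$. Let $b=1-p/n$ and $\mu=C_0\sqrt{\log p/p}$, with $C_0$ a large constant. Start from $\mathcal A=\{1,\dots,n\}$.

1. Compute the orthogonal projector $K$ onto the kernel of $Y_{\mathcal A}$. Put $E=K-bI$ and $w_{ij}=E_{ij}^2\,\mathbf 1\{|E_{ij}|>2\mu\}$.
2. If $w\ne0$, draw $(i,j)$ with probability proportional to $w_{ij}$, remove $i$ and $j$ from $\mathcal A$, and return to step 1.
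3. Otherwise, output $\log\det(Y_{\mathcal A}Y_{\mathcal A}^{\mathsf T})-(n-|\mathcal A|)\log b$.

If $Y_{\mathcal A}$ ever has rank less than $p$, the filter outputs $0$.

**Lemma 4.** *Let $X\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,C)$ columns, with $C$ positive definite. Let $Y$ differ from $X$ in at most $k\asymp\sqrt p/\log^{3/2}p$ columns. With probability $1-O(p^{-3})$, the output is $\log\det(XX^{\mathsf T})+O(1/\log p)$.*

*Proof.* Suppose that $\mathcal A$ is the disjoint union of $\mathcal G$ and $\mathcal B$, and that $Y_{\mathcal G}$ has rank $p$. Let $K^{\mathcal G}$ be the projector onto its kernel. Then
$$\det K_{\mathcal{BB}}=\frac{\det(Y_{\mathcal G}Y_{\mathcal G}^{\mathsf T})}{\det(Y_{\mathcal A}Y_{\mathcal A}^{\mathsf T})},\qquad K=(K^{\mathcal G}\oplus0)+\Pi,\qquad\Pi=K_{\mathcal{AB}}K_{\mathcal{BB}}^{-1}K_{\mathcal{BA}}. \tag{7}$$
The first identity is Sylvester's determinant formula. For the second, $\Pi$ is the projector onto the span of the vectors $Ke_j$, $j\in\mathcal B$. The orthogonal complement of this span in $\ker Y_{\mathcal A}$ consists of the kernel vectors that vanish on $\mathcal B$.

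*The clean matrix.* The projector $K^0$ onto $\ker X$ is uniformly distributed, of rank $n-p$. Apply concentration on the sphere to $v^{\mathsf T}K^0v$ for $v=e_i$ and $v=(e_i\pm e_j)/\sqrt2$. It shows that all entries of $K^0-bI$ have modulus at most $\mu/2$, with probability $1-O(p^{-3})$. We work on this event.

Note that $k\mu\asymp1/\log p$. By (7) applied to $X$, deleting any $O(k)$ columns changes each remaining entry of the projector by $O(k\mu^2)=o(\mu)$. So every set $\mathcal G$ of uncorrupted indices with $n-|\mathcal G|=O(k)$ satisfies
$$\max_{i,j}|(K^{\mathcal G}-bI)_{ij}|\le\mu. \tag{8}$$

*One step.* Consider one of the first $O(k)$ steps. Let $\mathcal B$ and $\mathcal G$ be the corrupted and uncorrupted indices remaining in $\mathcal A$. Let $w_{\mathcal B}$ be the total weight of the pairs that meet $\mathcal B$. We claim that
$$\sum_{i,j\in\mathcal G}w_{ij}\le160\,b^{-2}\,w_{\mathcal B}. \tag{9}$$

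Let $h$ be the number of eigenvalues of $K_{\mathcal{BB}}$ below $b/2$. Then
$$hb^2/4\le\|E_{\mathcal{BB}}\|_F^2\le w_{\mathcal B}+4k^2\mu^2.$$
Since $h$ is an integer and $k\mu\to0$, this gives $h\le8w_{\mathcal B}/b^2$.

In the formula for $\Pi$, these $h$ eigenvalues contribute a projector $\Pi'$ of rank $h$. The other eigenvalues contribute at most $(2/b)\|K_{i\mathcal B}\|^2$ to $\Pi_{ii}$. For $i\in\mathcal G$ we have $\|K_{i\mathcal B}\|^2\le\sum_{j\in\mathcal B}w_{ij}+4k\mu^2$. Hence, for large $p$,
$$\Pi_{ii}\le a_i+\frac\mu2,\qquad\text{where}\quad a_i=\Pi'_{ii}+\frac2b\sum_{j\in\mathcal B}w_{ij},\qquad\sum_{i\in\mathcal G}a_i\le\frac{10\,w_{\mathcal B}}{b^2}.$$
Call $i\in\mathcal G$ *heavy* if $\Pi_{ii}>\mu$. A heavy index satisfies $\Pi_{ii}\le2a_i$.

Suppose $i,j\in\mathcal G$ and $w_{ij}>0$. By (7) and (8), $|\Pi_{ij}|>\mu$ and $w_{ij}\le4\Pi_{ij}^2$. As $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$, one of $i,j$ is heavy. Since $\Pi$ is a projector,
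$$\sum_{i,j\in\mathcal G}w_{ij}\le8\sum_{i\text{ heavy}}\sum_{j\in\mathcal A}\Pi_{ij}^2=8\sum_{i\text{ heavy}}\Pi_{ii}\le16\sum_{i\in\mathcal G}a_i .$$
This proves (9).

*Termination.* By (9), each step removes a corrupted index with conditional probability at least $\beta=b^2/161$. The filter stops if no corrupted index remains. By the Chernoff bound, it stops within $\lceil2k/\beta\rceil$ steps, except with probability $e^{-k/4}=O(p^{-3})$.

At that point all entries of $E$ have modulus at most $2\mu$. Expanding the logarithm,
$$\log\det K_{\mathcal{BB}}=|\mathcal B|\log b+O\big(|\operatorname{tr}E_{\mathcal{BB}}|+\|E_{\mathcal{BB}}\|_F^2\big)=|\mathcal B|\log b+O(k\mu).$$
The same expansion for $K^0$ on the complement of $\mathcal G$, together with (7), gives
$$\log\det(X_{\mathcal G}X_{\mathcal G}^{\mathsf T})=\log\det(XX^{\mathsf T})+(n-|\mathcal G|)\log b+O(k\mu).$$
Finally, $Y_{\mathcal G}=X_{\mathcal G}$ and $n-|\mathcal G|-|\mathcal B|=n-|\mathcal A|$. The first identity in (7) shows that the output is $\log\det(XX^{\mathsf T})+O(k\mu)$. □

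*Proof of Theorem 3.* Keep the first $n$ columns of each sample. Let $J=\lceil p(\ell+\log p)\rceil$ and $s_j=e^{-j/p}$ for $1\le j\le J$. Define $\tilde\Delta_1(s_j)$ as the output of the filter on $Y_1+\sqrt{s_j}Y_2$ minus its output on $Y_1$. Define $\tilde\Delta_2(s_j)$ symmetrically, and set
$$T=\frac2{p^2}\sum_{j=1}^J\big(\tilde\Delta_1(s_j)+\tilde\Delta_2(s_j)\big)-\frac{\pi^2}3 .$$
There are three sources of error.

First, since $J=O(p^2)$, Lemma 4 holds for all the filtered matrices at once with probability $1-O(1/p)$. On that event, replacing each $\tilde\Delta_a(s_j)$ by the corresponding clean statistic $L$ changes $T$ by $O(J/(p^2\log p))=O((1+\ell)/p)$.

Second, by Lemma 3(b) with $m=n$ and $q=2$, each clean statistic has mean absolute error $\lesssim\sigma_a(s_j)/\sqrt p$. By (6), these errors contribute $O((1+\ell)/p)$ in expectation.

Third, the function $v\mapsto\Delta_a(e^{-v})/p$ is decreasing and bounded by $\min(1+\ell,e^{\ell-v})$. Its truncated Riemann sum with step $1/p$ is thus within $(2+\ell)/p$ of its integral over $[0,\infty)$. Identity (4) completes the proof. □

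## 6. CONCLUDING REMARKS

For Gaussian data in the proportional regime, the accuracy of [1] can be kept with order $\sqrt p$ adversarial outliers. Uniform consistency can be kept up to the fraction $\varepsilon_*$. Both require access to the individual snapshots.

Theorem 3 may be close to the limit of efficient methods when $\ell$ is large. Consider testing whether a $p\times n$ matrix is standard Gaussian, or whether its components along a hidden unit direction $u$ have been replaced by a Bernoulli–Gaussian vector of density $\varepsilon/2$. Add independent noise of variance $\tau=e^{-p}$ to every entry. In the first case we obtain a clean sample with covariance $(1+\tau)I$. In the second, if $\varepsilon n\to\infty$, we obtain with high probability an admissible contamination of a sample with covariance $I-uu^{\mathsf T}+\tau I$. The squared Fisher distances to $I$ are at most $\tau^2$ and at least $p$, respectively. Any estimator of $D_F^2$ with error $o(p)$ on $\mathcal C(p)$ therefore solves this planted vector problem. That problem is conjectured to have no polynomial-time solution when $\varepsilon n\ge p^{1/2+\gamma}$ for a fixed $\gamma>0$, with low-degree evidence in [21]. This obstruction is only conditional.

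Several questions remain open. Our upper bounds use Gaussianity and do not cover the Kullback–Leibler divergence. Theorem 1(ii) uses arbitrarily ill-conditioned matrices, so it does not give the rate above $\varepsilon_*$ for bounded $\ell$. Finally, the lower bound near $C_1=C_2$ uses an adversary who sees the clean data, and outliers drawn independently of the data may allow a faster local rate.
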